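\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb F}
\newcommand{\Types}{\mathcal T}
\newcommand{\var}{\operatorname{var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\hot}{\operatorname{hot}}
\newcommand{\ev}{\operatorname{ev}}

\title{Context-Free Grammars Cannot Be Learned\\ with Polynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact learning from membership and equivalence queries when the learner has unlimited computing power. We prove that context-free grammars cannot be learned with polynomially many queries. This gives an unconditional negative answer to a question that goes back to Angluin~\cite{Ang87,Ang90}. Earlier lower bounds for grammars either excluded membership queries or concerned running time under cryptographic assumptions.

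The result follows from a stronger theorem: learning $n$-term DNF formulas on $n$ variables takes $2^{n^{\Omega(1)}}$ queries even if the hypotheses may be arbitrary decomposable circuits (DNNFs) of size $2^{n^{\Omega(1)}}$. Hence no representation class whose succinctness lies between DNF and DNNF is polynomial-query learnable. We also show that $1/2$ is the optimal exponent of the word length $n$ when polynomial-size nondeterministic automata are learned with grammars as hypotheses.
\end{abstract}

\section{Introduction}\label{sec:intro}

In exact learning, a learner identifies an unknown language by questioning a teacher. It may ask whether a word belongs to the language, and it may propose a hypothesis and receive a counterexample. Angluin~\cite{Ang87} showed that deterministic finite automata can be learned in polynomial time from these two kinds of queries. She later proved that equivalence queries alone do not suffice, either for automata or for context-free grammars~\cite{Ang90}. For deterministic automata, then, membership queries remove an information-theoretic obstacle. Whether they do so for grammars was left open.

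\begin{problem}[cf.\ Angluin~\cite{Ang87,Ang90}]\label{prob:cfg}
Can context-free grammars be learned from polynomially many membership and equivalence queries, using grammars of polynomial size as hypotheses?
\end{problem}

Angluin and Kharitonov~\cite{AK95} ruled out polynomial \emph{time} under cryptographic assumptions. Their argument does not bound the number of queries, since a learner with unlimited time can break the cryptography.

We show that the answer to Problem~\ref{prob:cfg} is no. In particular, no assumption is needed to rule out a polynomial-time exact learner that uses grammars as hypotheses. Our targets are much simpler than general grammars: they are DNF formulas, viewed as finite languages. Our hypotheses may be more general: they are circuits in decomposable negation normal form (DNNF), which simulate grammars on words of any fixed length.

\begin{theorem}\label{thm:main}
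There is a constant $\delta>0$ such that the following holds for all large $n$. Suppose that a randomized learner identifies every $n$-term DNF formula on $n$ variables with probability at least $1/2$, using membership queries, equivalence queries, and DNNF hypotheses of size at most $2^{n^\delta}$. Then it makes more than $2^{n^\delta}$ queries in the worst case.
\end{theorem}

The bound passes to every class between DNF and DNNF (Corollary~\ref{cor:between}). Figure~\ref{fig:summary} places it among the known results.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c|c}
\textbf{Targets} & \textbf{Hypotheses} & \textbf{Equivalence only} & \textbf{Both queries}\\ \hline
DFA & DFA & $\times$ \cite{Ang90} & $\checkmark$ \cite{Ang87}\\
Grammars & Grammars & $\times$ \cite{Ang90} & $\times$ (Corollary~\ref{cor:cfg})\\
DNF & DNNF & $\times$ (Theorem~\ref{thm:main}) & $\times$ (Theorem~\ref{thm:main})\\
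DNF & Depth-three circuits & $\checkmark$ \cite{BCGKT96} & $\checkmark$ \cite{BCGKT96}
\end{tabular}
\caption{Whether polynomially many queries of polynomial size suffice.}
\label{fig:summary}
\end{figure}

Our second result concerns the dependence on the word length. Suppose the targets are polynomial-size nondeterministic automata accepting words of length $n$, and the hypotheses are grammars. For every $\varepsilon>0$, we show that either the number of queries or the size of some hypothesis must reach $2^{n^{1/2-\varepsilon}}$. A standard majority-vote learner achieves $2^{O(\sqrt n\log n)}$ for both, so the exponent $1/2$ is optimal.

Both results rest on one language. It has no small DNNF, yet any moderately large set of its labeled examples is consistent with a small DNF formula. A word lists many purported copies of $k$ field elements, and is \emph{consistent} if the copies of each element agree. We choose sparse linear equations that hold on all consistent words, and whose other solutions contain far more than $k$ distinct values. The language rejects exactly these other solutions. A small DNF formula can detect a violated equation. By forbidding a few values at random, it can also tell few values from many, with exponentially small error on each word.

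A small DNNF cannot make this distinction on all words at once. Its accepting computations split into many interchangeable parts. A parity argument shows that parts of consistent words can be recombined into an inconsistent word that still satisfies every equation.

\section{Related work}\label{sec:related}

Angluin's lower bounds for equivalence queries use her method of approximate fingerprints~\cite{Ang90}. When membership queries are also available, polynomial-query learnability is characterized by the existence of polynomial certificates, as shown by Hellerstein et al.~\cite{HPRW96} and Heged\H{u}s~\cite{Heg95}. Our Lemma~\ref{lem:teacher} is a distributional form of the easy direction of that characterization. Polynomial certificates are known for monotone, unate, and Horn formulas~\cite{AFKS06}. Positive results for grammars either restrict the class, as in Clark~\cite{Cla10}, or let the queries refer to derivation trees, as in Sakakibara~\cite{Sak90}.

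The closest unconditional results concern DNF formulas. Hellerstein and Raghavan~\cite{HR05} proved lower bounds for both kinds of queries when the hypotheses are DNF formulas not much larger than the target. Hellerstein, Kletenik, Sellie, and Servedio~\cite{HKSS12} showed that proper learning from equivalence queries alone has complexity $2^{\widetilde\Theta(\sqrt n)}$. Bshouty et al.~\cite{BCGKT96} showed that polynomially many equivalence queries suffice with depth-three hypotheses. Proposition~\ref{prop:upper} is the majority-vote argument of these last two papers, applied to automata.

DNNFs were introduced by Darwiche~\cite{Dar01}. Our exchange of parts is a many-part version of the interchange lemma of Ogden, Ross, and Winklmann~\cite{ORW85} and of the rectangle method of Bova et al.~\cite{BCMS16}. The parity argument follows the proof of the Chevalley--Warning theorem. It uses the observation, familiar from the cap set problem~\cite{CLP17,EG17,Tao16}, that a monomial has low degree in at least one of many blocks of variables. The equations form an expander code~\cite{Gal63,SS96}. Finally, the gap between randomized and deterministic estimation of the number of distinct values is classical in streaming~\cite{FM85,AMS99}.

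\section{Definitions and preliminaries}\label{sec:defs}

Logarithms are to base two, and $h_2$ is the binary entropy function. We use the bound $\sum_{i\le\alpha N}\binom Ni\le2^{h_2(\alpha)N}$ for $0\le\alpha\le1/2$. The three lemmas in this section are standard, and are proved in Appendix~\ref{apx:proofs}.

\subsubsection*{Exact learning}

A \emph{representation class} is a set of objects, each of which has a size and denotes a language over $\bits$. A formula or circuit on $n$ variables denotes the set of words in $\bits^n$ that it accepts. The \emph{$n$-slice} of a language is its intersection with $\bits^n$.

A \emph{membership query} asks whether a word lies in the target language. An \emph{equivalence query} presents a hypothesis. The teacher either confirms it or returns a word, of the teacher's choice, on which it differs from the target. The learner \emph{identifies} the target if it outputs a hypothesis denoting the target language. Its guarantees must hold against every teacher.

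\begin{definition}
A class is \emph{polynomial-query learnable} if there are a randomized learner with hypotheses in the class and a polynomial $p$ such that the following holds. Given $s$, the learner identifies every target of size at most $s$ with probability at least $1/2$. At every moment, the number of queries and the size of each hypothesis are at most $p(s,\lambda)$, where $\lambda$ is the length of the longest counterexample received so far.
\end{definition}

Running time is unrestricted, so every polynomial-time learner meets this definition.

\subsubsection*{Grammars and circuits}

The size of a grammar is the total length of its rules. The size of a nondeterministic finite automaton (NFA) is its number of states and transitions.

\begin{definition}[DNNF~\cite{Dar01}]
A \emph{DNNF} is a circuit of $\wedge$-gates and $\vee$-gates whose leaves are literals or constants, subject to one restriction. Write $\var(g)$ for the set of variables appearing at or below a gate $g$. The children of each $\wedge$-gate must have pairwise disjoint variable sets. The size of a DNNF is its number of gates and wires.
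\end{definition}

\begin{lemma}\label{lem:normal}
A satisfiable DNNF of size $S$ on $n$ variables is equivalent to a DNNF with $O(nS)$ gates, fan-in at most two, and no constants, in which the children of each $\vee$-gate have equal variable sets and the output gate has all $n$ variables.
\end{lemma}

A \emph{transducer} is a deterministic finite automaton that writes a word on each transition. The image of a language is the set of outputs on those of its words that the transducer accepts.

\begin{lemma}\label{lem:convert}
Let $\Gamma$ be a context-free grammar of size $S$.
\begin{enumerate}[label=(\roman*)]
\item For $n\ge1$, the $n$-slice of its language has a DNNF of size $O(S^2n^3)$.
\item The image of its language under a transducer with at most $r$ states, writing at most $r$ symbols per transition, has a grammar of size $O(S^2r^3)$.
\end{enumerate}
\end{lemma}

\subsubsection*{Unique points}

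Given tuples $e_1,\ldots,e_m$ with entries in $[K]$, a set $J\subseteq[m]$ has a \emph{unique point} if some element of $[K]$ occurs exactly once among all the entries of the tuples $e_j$, $j\in J$.

\begin{lemma}\label{lem:unique}
Let $a,m,K$ be positive integers, and put $\Lambda_a=3e\,(e(a+1))^{a+1}$. There are tuples $e_1,\ldots,e_m\in[K]^{2a+2}$ such that every nonempty $J\subseteq[m]$ with
\[
\Lambda_a\,m\,|J|^a\le K^{a+1}
\]
has a unique point.
\end{lemma}

We will use that $\Lambda_1=12e^3<256$.

\section{A locally simple language}\label{sec:language}

Fix an integer $a\ge1$. The choice $a=1$ is enough for Theorem~\ref{thm:main}, and larger values are needed only in Section~\ref{sec:exponent}. Put $c=2a+2$, fix an integer $w\ge50$ with
\begin{equation}\label{eq:w}
h_2(25/w)\le\frac1{8c},
\end{equation}
and put $\beta=1/(256w^3)$. These are constants, and asymptotic notation may depend on them. The growing parameter is an integer $t$, always assumed sufficiently large. Define
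\[
k=\Bigl\lceil\bigl(4\Lambda_a t^{a+1}/\beta\bigr)^{1/a}\Bigr\rceil,
\qquad
m=\frac{4tk}{\beta},
\]
and let $q=2^\ell$ be the least power of two greater than $(m+1)^{2/\beta}$. Thus
\[
m=O(t^{2+1/a}),\qquad \ell=O(\log t),\qquad q>(m+1)^{16}.
\]

We work with words of length $m$ over the alphabet $\Sigma=\F_q^{\,c}$, which has size $t^{O(1)}$. A word $x\in\Sigma^m$ has $m$ \emph{cells}, each made of $c$ \emph{slots}. We write $x_\omega\in\F_q$ for the entry in the slot $\omega\in[m]\times[c]$.

Our choice of $k$ gives $\Lambda_a m t^a\le k^{a+1}$. By Lemma~\ref{lem:unique}, we may fix tuples $e_1,\ldots,e_m\in[k]^c$ such that every nonempty set of at most $t$ cells has a unique point. For a slot $\omega=(j,i)$, let $\pi(\omega)$ be the $i$th entry of $e_j$.

\begin{definition}
A word $x\in\Sigma^m$ is \emph{consistent} if there is $u\in\F_q^k$ with $x_\omega=u_{\pi(\omega)}$ for every slot $\omega$. The consistent words form a linear space $C$. The \emph{value set} of an arbitrary word is
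\[
\val(x)=\{(\pi(\omega),x_\omega):\omega\in[m]\times[c]\}\subseteq[k]\times\F_q.
\]
\end{definition}

We have $|C|\le q^k$, and $|\val(x)|\le k$ for $x\in C$. Although $C$ is small, its words take many values on any $t$ cells.

\begin{lemma}\label{lem:spread}
Let $B\subseteq[m]$ with $|B|\ge t$, and let $v\in\Sigma^B$. At most a $q^{-t}$ fraction of the words $x\in C$ satisfy $x|_B=v$.
\end{lemma}

\begin{proof}
Take $t$ cells of $B$, and repeatedly remove a cell containing a unique point of the cells that remain. This produces $t$ distinct points of $[k]$, all occurring in $B$. A uniform word in $C$ arises from a uniform $u\in\F_q^k$, and $x|_B$ determines $u$ at these $t$ points.
\end{proof}

Next we find a small number of sparse equations that create a gap in the size of the value set.

\begin{lemma}\label{lem:gap}
There is an $\F_q$-linear space $V$ with $C\subseteq V\subseteq\Sigma^m$ such that
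\begin{enumerate}[label=(\roman*)]
\item $V$ is defined by at most $5cm/w$ equations, each involving at most $2w$ slots;
\item every $x\in V\setminus C$ has $|\val(x)|>tk$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=cm$ be the number of slots; it is divisible by $w$. For a slot $\omega$, let $\omega^*$ be the first slot with $\pi(\omega^*)=\pi(\omega)$, and set
\[
d_\omega(x)=x_\omega-x_{\omega^*}.
\]
A word is consistent exactly when all these differences vanish.

Apply Lemma~\ref{lem:unique} a second time, now with $a=1$, to assign to each slot a quadruple in $[N/w]^4$. Every nonempty set of at most $N/(256w^2)$ slots then has a unique point with respect to these quadruples. For each point of $[N/w]$, split its occurrences into groups of size $w$ and at most one smaller group. There are $4N$ occurrences in total, and hence at most $5N/w$ groups.

Give each occurrence $o$ an independent uniform coefficient $\alpha_o\in\F_q\setminus\{0\}$, and let $\omega(o)$ be the slot whose quadruple contains $o$. For each group $G$, impose the equation
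\[
\sum_{o\in G}\alpha_o\,d_{\omega(o)}(x)=0.
\]
The solution space $V$ contains $C$ and satisfies (i).

Fix $x\notin C$, and let $J=\{\omega:d_\omega(x)\ne0\}$. If $|J|\le N/(256w^2)$, then $J$ has a unique point. Some equation then has exactly one nonzero summand, so $x\notin V$. Otherwise, at least $|J|/w>\beta N$ equations have a nonzero summand. These equations use disjoint sets of coefficients, and each holds with probability at most $1/(q-1)$. In both cases,
\[
\Pr[x\in V]\le(q-1)^{-\beta N}.
\]

A word with $|\val(x)|\le tk$ is specified by its value set and by one element of that set for each slot. The number of such words is therefore at most
\[
(kq+1)^{tk}(tk)^N<(q-1)^{\beta N/2}(q-1)^{\beta N/2}.
\]
Here we used $kq+1\le(q-1)^2$, $tk\le\beta N/4$, and $tk\le m<(q-1)^{\beta/2}$. By a union bound, some choice of the coefficients satisfies (ii).
\end{proof}

Fix such a space $V$. Our language is
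\[
L=(\Sigma^m\setminus V)\cup C.
\]
A \emph{box} is a set of the form $S_1\times\cdots\times S_m$ with $S_j\subseteq\Sigma$.

\begin{proposition}\label{prop:approx}
There is a random set $R\subseteq\Sigma^m$, always a union of $t^{O(1)}$ boxes, such that
\[
\Pr[x\in R\,\triangle\,L]\le2^{-t/2}
\qquad\text{for every }x\in\Sigma^m.
\]
\end{proposition}

\begin{proof}
Each equation of $V$ involves at most $2w$ cells, so the words violating it form a union of at most $|\Sigma|^{2w}$ boxes. Hence $\Sigma^m\setminus V$ is a union of $t^{O(1)}$ boxes.

Declare each pair in $[k]\times\F_q$ forbidden independently with probability $1/(2k)$. The words whose value sets contain no forbidden pair form a box $T$, because the condition applies to each cell separately. Let $T_1,\ldots,T_t$ be independent copies of $T$, and put
\[
R=(\Sigma^m\setminus V)\cup T_1\cup\cdots\cup T_t.
\]
A word outside $V$ belongs to both $R$ and $L$. If $x\in C$, then $\Pr[x\notin T]\le k/(2k)$, so $\Pr[x\notin R]\le2^{-t}$. If $x\in V\setminus C$, then Lemma~\ref{lem:gap} gives
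\[
\Pr[x\in R]\le t\Bigl(1-\frac1{2k}\Bigr)^{tk}\le te^{-t/2}\le2^{-t/2}.\qedhere
\]
\end{proof}

\section{Exchange systems}\label{sec:exchange}

We now show that $L$ has no small DNNF. We use Boolean variables $X_{j,\sigma}$ for $j\in[m]$ and $\sigma\in\Sigma$. The \emph{one-hot code} $\hot(x)$ of a word $x$ sets $X_{j,\sigma}=1$ exactly when cell $j$ of $x$ holds $\sigma$. The next definition isolates the one property of DNNFs that the proof needs.

\begin{definition}\label{def:exchange}
An \emph{exchange system} for $W\subseteq\Sigma^m$ consists of a finite set $\Types$ of \emph{types}, a \emph{block} $B_\tau\subseteq[m]$ with $t\le|B_\tau|\le2t$ for each type $\tau$, and a set $\Types(x)\subseteq\Types$ for each $x\in W$. For every $x\in W$, we require the following.
\begin{enumerate}[label=(\roman*)]
\item The blocks $B_\tau$, $\tau\in\Types(x)$, are pairwise disjoint, and $|\Types(x)|\ge m/(5t)$.
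\item For each $\tau\in\Types(x)$, choose any $x^\tau\in W$ with $\tau\in\Types(x^\tau)$. Then the word that agrees with $x^\tau$ on each $B_\tau$, and with $x$ elsewhere, belongs to $W$.
\end{enumerate}
\end{definition}

A circuit may separate the variables of a single cell from one another. We deal with this by recording in each type the cells in which its variables equal to one lie.

\begin{proposition}\label{prop:dnnf-exchange}
Let $D$ be a DNNF of size $S$ on the $m|\Sigma|$ variables $X_{j,\sigma}$. Then
\[
W=\{x\in\Sigma^m:D\text{ accepts }\hot(x)\}
\]
has an exchange system with $O\bigl((m|\Sigma|S)^2(m+1)^{2t}\bigr)$ types.
\end{proposition}

\begin{proof}
We may assume that $W\ne\emptyset$ and that $D$ has the form given by Lemma~\ref{lem:normal}, with $O(m|\Sigma|S)$ gates. For each $x\in W$, fix a \emph{proof tree}: start at the output, and keep all children of each $\wedge$-gate and one child of each $\vee$-gate that is true on $\hot(x)$. No gate is reached twice, since the children of an $\wedge$-gate have disjoint variable sets and every gate has a variable. The leaves below a gate $g$ of this tree consist of exactly one literal for each variable in $\var(g)$, and all are true on $\hot(x)$. In particular, the tree has $m$ positive literals, one for each cell.

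Process the tree from the leaves upward. \emph{Mark} a gate if at least $t$ positive literals lie below it and below no previously marked gate, and say that it \emph{owns} these literals. Since the fan-in is at most two, each marked gate owns fewer than $2t$ literals. Fewer than $t$ positive literals remain unowned. Thus the number $P$ of marked gates is at least $(m-t)/(2t)$.

Ancestry makes the marked gates into a forest. It has fewer than $P$ edges, so at least
\[
\frac P2\ge\frac{m-t}{4t}\ge\frac m{5t}
\]
marked gates have at most one child in the forest. Give each such gate $g$ the type
\[
\tau=(g,g',B).
\]
Here $g'$ is the child of $g$ in the forest, or $\bot$ if there is none, and $B$ is the set of cells of the literals owned by $g$. Put $B_\tau=B$, let $\Types(x)$ be the set of these types, and let $\Types=\bigcup_{x\in W}\Types(x)$. Condition (i) holds. There are at most $(m+1)^{2t}$ possible sets $B$, which gives the bound on $|\Types|$.

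To verify (ii), let $Z_\tau=\var(g)\setminus\var(g')$, with $\var(\bot)=\emptyset$. This set depends only on $\tau$, and the sets $Z_\tau$, $\tau\in\Types(x)$, are pairwise disjoint. Let $z$ be the Boolean assignment that agrees with $\hot(x^\tau)$ on each $Z_\tau$ and with $\hot(x)$ elsewhere. For any word having type $\tau$, the variables of $Z_\tau$ that its code sets to one are exactly those encoding its cells in $B_\tau$. Hence $z$ is the one-hot code of the word described in (ii).

We show, from the leaves upward, that every marked gate $g$ in the tree of $x$ is true on $z$. Suppose $g$ has type $\tau=(g,g',B)$. Take the proof tree of $x^\tau$ below $g$, and cut it off at $g'$ if $g'\ne\bot$. Its literals have variables in $Z_\tau$, so they are true on $z$. The gate $g'$, if present, is true by induction. Therefore $g$ is true. If $g$ has no type, use instead the tree of $x$ below $g$, cut off at the nearest marked descendants. The variables of its literals lie outside every $Z_\tau$, so again $g$ is true. The same reasoning applies to the output gate if it is unmarked. Thus $D$ accepts $z$.
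\end{proof}

The main step is to find an exchange that preserves all the equations of $V$ and destroys consistency. We construct a grid of exchanges that meets $V$ in an even number of words and meets $C$ in exactly one.

\begin{theorem}\label{thm:exchange}
If $W\subseteq\Sigma^m$ and $W\cap V=C$, then every exchange system for $W$ has more than $\frac14q^{t/4}$ types.
\end{theorem}

\begin{proof}
Identify $\F_q$ with $\F_2^\ell$, so that a cell consists of $c\ell$ bits. All dimensions and polynomials in this proof are over $\F_2$. Put
\[
\kappa=\frac{\ell t}4,\qquad
\Delta=\frac{50c\ell t}{w},\qquad
M=\lceil4m2^\kappa\rceil.
\]
Then $2^\kappa=q^{t/4}\ge40m^2$. Suppose, for a contradiction, that $|\Types|\le2^\kappa/4$.

For a block $B$ and $v\in\Sigma^B$, let $\ev(v)$ be the vector of values at $v$ of all multilinear monomials of degree at most $\Delta$ in the bits of $B$, including the constant monomial. A block has at most $2c\ell t$ bits. By \eqref{eq:w}, the length of this vector is at most
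\begin{equation}\label{eq:monomials}
2^{2c\ell t\,h_2(25/w)}\le2^\kappa.
\end{equation}

\medskip\noindent\emph{Step 1: choosing the blocks.}
Fix $x\in C$. For $I\subseteq\Types(x)$, let $C_I$ be the space of consistent words that vanish outside $\bigcup_{\tau\in I}B_\tau$. Choose an inclusion-maximal $I_0\subseteq\Types(x)$ with $\dim C_{I_0}\ge\kappa|I_0|$; the empty set satisfies this inequality. Put $J(x)=\Types(x)\setminus I_0$. Since $\dim C\le k\ell$ and $m\ge40k$, we have $|I_0|\le4k/t\le m/(10t)$. Therefore
\begin{equation}\label{eq:many}
|J(x)|\ge\frac m{10t}.
\end{equation}
If $I\subseteq J(x)$ is nonempty, then $C_I$ and $C_{I_0}$ are subspaces of $C_{I\cup I_0}$ with trivial intersection. Maximality of $I_0$ gives
\begin{equation}\label{eq:few}
\dim C_I\le\dim C_{I\cup I_0}-\dim C_{I_0}<\kappa|I|.
\end{equation}

\medskip\noindent\emph{Step 2: sampling replacements.}
Let $A_\tau=\{y\in C:\tau\in\Types(y)\}$, and call $\tau$ \emph{rare} if $|A_\tau|<2^{-\kappa}|C|$. Draw $x$ uniformly from $C$. Independently, for each $\tau$ with $A_\tau\ne\emptyset$, draw $M$ independent uniform words from $A_\tau$. Let $Y_\tau$ be the set of their restrictions to $B_\tau$. We claim that, with positive probability, all of the following hold.
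\begin{enumerate}[label=(\alph*)]
\item No type in $\Types(x)$ is rare.
\item For every $\tau\in\Types(x)$, the vector $\ev(x|_{B_\tau})$ lies in the span of $\{\ev(v):v\in Y_\tau\}$.
\item For every $\tau\in J(x)$, we have $x|_{B_\tau}\notin Y_\tau$.
\item Replacing $x|_{B_\tau}$ by a member of $Y_\tau$, for any set of types $\tau\in J(x)$, never produces a word of $C\setminus\{x\}$.
\end{enumerate}

Condition (a) fails with probability at most $|\Types|2^{-\kappa}\le1/4$.

For (b), fix $\tau$ and condition on $\tau\in\Types(x)$. Then $x$ and the $M$ words drawn for $\tau$ are independent and uniform in $A_\tau$. Among their $M+1$ evaluation vectors, those outside the span of the others are linearly independent. By \eqref{eq:monomials}, there are at most $2^\kappa$ of them. By symmetry, the vector of $x$ is one of them with probability at most $2^\kappa/(M+1)\le1/(4m)$. Since $\sum_\tau\Pr[\tau\in\Types(x)]\le m$, condition (b) fails with probability at most $1/4$.

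Now fix an $x$ satisfying (a). By Lemma~\ref{lem:spread}, for $\tau\in\Types(x)$, any given element of $\Sigma^{B_\tau}$ belongs to $Y_\tau$ with probability at most
\[
\theta:=M2^\kappa q^{-t}\le5m\,2^{-2\kappa}\le\frac{2^{-\kappa}}{8m}.
\]
Thus (c) fails with probability at most $m\theta\le1/8$. If a word $y$ violates (d), let $I\subseteq J(x)$ be the nonempty set of types on whose blocks it differs from $x$. Then $y-x\in C_I$, and $y|_{B_\tau}\in Y_\tau$ for every $\tau\in I$. The sets $Y_\tau$ are independent. By \eqref{eq:few}, condition (d) therefore fails with probability at most
\[
\sum_{\emptyset\ne I\subseteq J(x)}(2^\kappa\theta)^{|I|}
\le\Bigl(1+\frac1{8m}\Bigr)^m-1<\frac14.
\]
The four bounds sum to less than one. Fix an outcome satisfying (a)--(d), and write $J=J(x)$.

\medskip\noindent\emph{Step 3: parity.}
By (b) and (c), for each $\tau\in J$ there is a set $H_\tau$, consisting of $x|_{B_\tau}$ and some members of $Y_\tau$, such that
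\begin{equation}\label{eq:zero}
\sum_{v\in H_\tau}\ev(v)=0.
\end{equation}
Let $\Pi$ be the set of words whose restriction to $B_\tau$ lies in $H_\tau$ for each $\tau\in J$, and which agree with $x$ elsewhere. Definition~\ref{def:exchange}(ii) gives $\Pi\subseteq W$; we take $x^\tau=x$ on the blocks that do not change. By (d),
\begin{equation}\label{eq:one}
\Pi\cap V=\Pi\cap C=\{x\}.
\end{equation}

On the other hand, $V$ is the common zero set of at most $5c\ell m/w$ linear forms $\lambda_i$ over $\F_2$. Its indicator $\prod_i(1+\lambda_i)$ is thus a sum of multilinear monomials of degree at most $5c\ell m/w$. By \eqref{eq:many}, each of these monomials has degree at most
\[
\frac{5c\ell m}{w}\cdot\frac{10t}{m}=\Delta
\]
in the bits of some block $B_\tau$ with $\tau\in J$. The sum of the monomial over the product set $\Pi$ factors over the blocks, and the factor belonging to this $\tau$ vanishes by \eqref{eq:zero}. Hence the indicator of $V$ sums to zero over $\Pi$. So $|\Pi\cap V|$ is even, contradicting \eqref{eq:one}.
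\end{proof}

\begin{corollary}\label{cor:dnnf}
Suppose that, for every $x\in\Sigma^m$, a DNNF accepts $\hot(x)$ if and only if $x\in L$. Then its size exceeds $2^t$.
\end{corollary}

\begin{proof}
We have $L\cap V=C$ and $q^{t/4}>(m+1)^{4t}$. If the size is $S$, Proposition~\ref{prop:dnnf-exchange} and Theorem~\ref{thm:exchange} give $m|\Sigma|S=\Omega((m+1)^t)$. Since $m|\Sigma|=t^{O(1)}$, it follows that $S>2^t$ for large $t$.
\end{proof}

\section{Lower bounds for learning}\label{sec:learning}

The teacher will answer as though the target were $L$. No small hypothesis describes $L$, so a counterexample is always available. Each answer eliminates only a tiny fraction of the actual targets.

\begin{lemma}[cf.~\cite{Ang90,HPRW96}]\label{lem:teacher}
Let $F\subseteq\bits^n$, and let $G\subseteq\bits^n$ be a random target with $\Pr[z\in F\,\triangle\,G]\le\rho$ for every $z$. Suppose that no hypothesis of size at most $H$ has $n$-slice $F$. Then there is a teacher with the following property. Any learner that makes at most $Q$ queries and uses hypotheses of size at most $H$ will, with probability at least $1-(Q+1)\rho$, receive only counterexamples of length $n$ and fail to identify $G$.
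\end{lemma}

\begin{proof}
For each hypothesis $h$ of size at most $H$, fix a word $z_h\in\bits^n$ on which $h$ and $F$ differ. The teacher answers the equivalence query $h$ with $z_h$ whenever this is a valid counterexample. Otherwise it gives any correct answer.

Fix the random choices of the learner. Consider the run in which membership queries are answered according to $F$ and every equivalence query $h$ is answered with $z_h$. Collect the words queried for membership and the words $z_h$ of the hypotheses in this run, including the output. There are at most $Q+1$ of them, and they do not depend on $G$. With probability at least $1-(Q+1)\rho$, the languages $F$ and $G$ agree on all of them. In that event the actual run coincides with this one, and the output $h$ errs on $z_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $a=1$. For $W\subseteq\Sigma^m$, let $\widehat W$ consist of $\hot(W)$ together with all assignments that are not one-hot codes. The latter assignments are exactly those satisfying one of the terms
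\[
X_{j,\sigma}\wedge X_{j,\sigma'}\quad(\sigma\ne\sigma'),
\qquad\qquad
\bigwedge_{\sigma\in\Sigma}\neg X_{j,\sigma},
\]
for some $j\in[m]$. On one-hot codes, membership in a box $S_1\times\cdots\times S_m$ is expressed by the single term $\bigwedge_j\bigwedge_{\sigma\notin S_j}\neg X_{j,\sigma}$. So, for the random set $R$ of Proposition~\ref{prop:approx}, the set $\widehat R$ has a DNF formula with at most $t^b$ variables and at most $t^b$ terms, where $b$ is an absolute constant.

Given a large $n$, take $t=\lfloor n^{1/b}\rfloor$ and $\delta=1/(2b)$. Obtain $F,G\subseteq\bits^n$ from $\widehat L,\widehat R$ by adding irrelevant variables. Then $G$ is always an $n$-term DNF, and it differs from $F$ on each word with probability at most $2^{-t/2}$. Replacing the added variables by constants preserves the size and decomposability of a circuit. By Corollary~\ref{cor:dnnf}, every DNNF for $F$ has size greater than $2^t$.

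Apply Lemma~\ref{lem:teacher} with $Q=H=\lfloor2^{n^\delta}\rfloor$. Since $t/n^\delta\to\infty$, the learner identifies $G$ with probability $o(1)$. Hence there is a target that it identifies with probability less than $1/2$.
\end{proof}

\begin{corollary}\label{cor:between}
Let $\mathcal R$ be a representation class such that
\begin{enumerate}[label=(\roman*)]
\item every $n$-term DNF on $n$ variables has a representation in $\mathcal R$ of size $n^{O(1)}$;
\item the $n$-slice of every representation of size $S$ has a DNNF of size $(nS)^{O(1)}$.
\end{enumerate}
Then learning the targets of size $s$ in $\mathcal R$, with hypotheses in $\mathcal R$, requires $2^{s^{\Omega(1)}}$ queries or a hypothesis of size $2^{s^{\Omega(1)}}$. Moreover, $\mathcal R$ is not polynomial-query learnable.
\end{corollary}

\begin{proof}
Use $F$ and $G$ from the preceding proof. By (i), we can choose $n\le s$ with $n=s^{\Omega(1)}$ so that $G$ always has size at most $s$. By (ii), every representation with $n$-slice $F$ has size $2^{\Omega(t)}$. Lemma~\ref{lem:teacher}, with $Q=H=\lfloor2^{n^\delta}\rfloor$, gives the first assertion.

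For the second, take a polynomial-query learner and stop it if it is about to exceed these limits. With probability $1-o(1)$, the stopped learner fails and receives only counterexamples of length $n$. On such a run, its polynomial bound keeps it below the limits, so it is never stopped. Thus the original learner also fails with probability $1-o(1)$.
\end{proof}

\begin{corollary}\label{cor:cfg}
The answer to Problem~\ref{prob:cfg} is no.
\end{corollary}

\begin{proof}
A term on $n$ variables is generated by one rule of length $n$, in which each free position holds a nonterminal generating $\bits$. So an $n$-term DNF has a grammar of size $O(n^2)$. Lemma~\ref{lem:convert}(i) supplies the other condition of Corollary~\ref{cor:between}.
\end{proof}

Corollary~\ref{cor:between} applies in the same way to pushdown automata, NFAs, and regular expressions. Each of these expresses DNF formulas in polynomial size and converts to grammars with polynomial overhead.

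\subsection{The optimal exponent in the word length}\label{sec:exponent}

One-hot codes make the targets DNF formulas, at the price of long words. If the targets may be automata, we can write each cell in binary.

\begin{theorem}\label{thm:exponent}
For every $\varepsilon\in(0,1/2)$ there is a constant $b$ such that the following holds for all large $n$. Suppose that a learner with grammars as hypotheses identifies, with probability at least $1/2$, every language contained in $\bits^n$ that has an NFA of size at most $n^b$. Then, in the worst case, it makes more than $2^{n^{1/2-\varepsilon}}$ queries or uses a grammar of size more than $2^{n^{1/2-\varepsilon}}$.
\end{theorem}

\begin{proof}
Choose $a$ so that $\gamma:=1/(2+2/a)>1/2-\varepsilon$, and take $t=\lfloor n^\gamma\rfloor$. A word of $\Sigma^m$ has $c\ell m=O(t^{2+1/a}\log t)$ bits, which is at most $n$ for large $n$. Encode it by these bits, padded with zeros to length $n$. Let $F$ and $G$ be the sets of encodings of $L$ and $R$. They differ on each word with probability at most $2^{-t/2}$.

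The encodings of a box are accepted by an automaton of size $O(m|\Sigma|+n)$, which remembers its position and the bits read from the current cell. Hence $G$ always has an NFA of size $n^{O(1)}$.

Suppose a grammar of size $S$ has $n$-slice $F$. A transducer of polynomial size accepts exactly the encodings and writes the one-hot code of each cell after reading it. By Lemma~\ref{lem:convert}(ii), the language $\hot(L)$ has a grammar of size $(nS)^{O(1)}$. By Lemma~\ref{lem:convert}(i), it has a DNNF of size $(nS)^{O(1)}$. Corollary~\ref{cor:dnnf} now gives $S=2^{\Omega(t)}$. Since $t/n^{1/2-\varepsilon}\to\infty$, the theorem follows from Lemma~\ref{lem:teacher}.
\end{proof}

The matching upper bound needs neither membership queries nor grammars.

\begin{proposition}[cf.~\cite{BCGKT96,HKSS12}]\label{prop:upper}
Let $s\ge n\ge2$. The languages contained in $\bits^n$ that have NFAs of size at most $s$ can be learned from $2^{O(\sqrt n\log s)}$ equivalence queries, using NFAs of size $2^{O(\sqrt n\log s)}$.
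\end{proposition}

\begin{proof}
Put $r=2\lceil\sqrt n\rceil+1$ and $\rho=2^{-\lceil\sqrt n\rceil-2}$. The learner maintains the set of candidate languages consistent with the answers so far. Initially there are $s^{O(s)}$ candidates.

Consider the majority vote of $r$ independent uniform candidates. If fewer than a $\rho$ fraction of the candidates give a word a certain label, the vote gives it that label with probability at most $2^r\rho^{r/2}<2^{-n}$. So some vote labels every word of $\bits^n$ in agreement with at least a $\rho$ fraction of the candidates. The learner queries this vote. It is a union of at most $2^r$ intersections of at most $r$ NFAs, so it has an NFA of size $s^{O(r)}$. Each counterexample removes at least a $\rho$ fraction of the candidates, so $O(\rho^{-1}s\log s)$ queries suffice.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that membership and equivalence queries do not carry enough information to learn context-free grammars with hypotheses of polynomial size. In the terminology of~\cite{HPRW96}, grammars lack polynomial certificates. The language $F$ in the proof of Theorem~\ref{thm:main} has no grammar of size $2^{n^\delta}$, and yet any $2^{n^\delta}$ of its labeled examples are consistent with a grammar of size $O(n^2)$.

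Some restriction on the hypotheses is necessary, since depth-three circuits permit learning DNF formulas with polynomially many queries~\cite{BCGKT96}. Our result therefore concerns exact identification with decomposable hypotheses. It gives no lower bound for PAC learning or for prediction with unrestricted hypotheses.

Two questions remain. First, the constant $\delta$ in Theorem~\ref{thm:main} is very small, and we have not tried to optimize it. It cannot exceed $1/2$ by~\cite{HKSS12}; can it be taken arbitrarily close to $1/2$? Second, our targets are highly ambiguous, because a word may violate many equations at once. Does a superpolynomial query lower bound also hold for unambiguous grammars?

\appendix

\section{Omitted proofs}\label{apx:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:normal}}

Propagate the constants. If the whole circuit becomes the constant $1$, replace it by $X\vee\neg X$ for some variable $X$. Replace each gate of large fan-in by a binary tree of gates. The result has $O(S)$ gates and wires.

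Whenever a child $g'$ of an $\vee$-gate $g$ lacks some variables of $g$, replace that input of $g$ by the conjunction of $g'$ with $X\vee\neg X$ for each $X\in\var(g)\setminus\var(g')$. Treat the output in the same way, with respect to all $n$ variables. Each replacement adds $O(n)$ binary gates, and the new conjunctions are decomposable. The functions and variable sets of the existing gates do not change. \qed

\subsubsection*{Proof of Lemma~\ref{lem:convert}}

The nonempty words of a grammar of size $S$ are generated by a grammar of size $O(S^2)$ in Chomsky normal form~\cite{HMU06}. Its rules have the forms $A\to BB'$ and $A\to\sigma$, with $\sigma\in\bits$.

For (i), create an $\vee$-gate $[A,i,j]$ for each nonterminal $A$ and all $1\le i\le j\le n$. The children of $[A,i,i]$ are the literals asserting $z_i=\sigma$, for the rules $A\to\sigma$. For $i<j$, the children of $[A,i,j]$ are the conjunctions
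\[
[B,i,p]\wedge[B',p+1,j],
\]
for the rules $A\to BB'$ and $i\le p<j$. An empty disjunction is the constant $0$. By induction, $[A,i,j]$ uses only the variables $z_i,\ldots,z_j$, and it is true exactly when $A$ derives $z_i\cdots z_j$. Taking as output the gate of the start symbol with $i=1$ and $j=n$ gives a DNNF of size $O(S^2n^3)$.

For (ii), create a nonterminal $(p,A,p')$ for each nonterminal $A$ and each pair of states $p,p'$. A rule $A\to BB'$ gives the rules $(p,A,p'')\to(p,B,p')(p',B',p'')$ for all triples of states. A rule $A\to\sigma$ gives the rule $(p,A,p')\to v$ whenever the transducer moves from $p$ to $p'$ on $\sigma$ and writes $v$. By induction, $(p,A,p')$ generates the outputs on those words derived from $A$ that lead from $p$ to $p'$. A new start symbol chooses a triple consisting of the initial state, the old start symbol, and an accepting state. It also generates the empty word if both $\Gamma$ and the transducer accept the empty word. The total size is $O(S^2r^3)$. \qed

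\subsubsection*{Proof of Lemma~\ref{lem:unique}}

Choose all entries of the tuples independently and uniformly from $[K]$. Let $1\le j\le m$ satisfy $\Lambda_amj^a\le K^{a+1}$. Then $\Lambda_aj^{a+1}\le K^{a+1}$, so $(a+1)j\le K$.

If $j$ tuples have no unique point, their $(2a+2)j$ entries lie in a set of $(a+1)j$ points. The probability that this happens for some $j$ tuples is at most
\[
\binom mj\binom K{(a+1)j}\Bigl(\frac{(a+1)j}{K}\Bigr)^{(2a+2)j}
\le\left(\frac{em}{j}\Bigl(\frac{e(a+1)j}{K}\Bigr)^{a+1}\right)^{j}
=\Bigl(\frac{\Lambda_amj^a}{3K^{a+1}}\Bigr)^j
\le3^{-j}.
\]
These bounds sum to at most $1/2$, so a suitable choice of tuples exists. \qed

\end{document}
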